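# A Cubic Limit on the Graceful Degradation of Real Restricted Isometries under Worst-Case Erasures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a real matrix with $N$ columns, and any number of rows, satisfy the restricted isometry property of order $K$ with a fixed constant $\delta$. We show that for $1/K\le p\le c_\delta$, some $pK\log(eN/K)$ of its rows support $\ell_1$ recovery only up to sparsity $O(1+p^3K)$. The same limit applies to every decoder that meets the standard error bound for compressible signals with a fixed constant. Gaussian matrices attain the limit up to constants when $K\le N^{1-\gamma}$ for a fixed $\gamma>0$, and up to a factor $O(\log(1/p))$ in general. The proof rests on a deterministic interpolation theorem for restricted isometries.

## 1 BACKGROUND

### 1.1 Field of the Work

This work concerns sparse recovery after measurements have been discarded. In particular, it concerns limits on such recovery that cannot be avoided by a better choice of restricted isometry.

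### 1.2 Brief Description of Related Work

A receiver that rejects saturated samples loses measurements in a way that depends on the signal. Baraniuk, Laska, Boufounos and Davenport [1] (see also [2]) deal with this dependence by requiring that every sufficiently large set of measurements permit recovery. They call this property *democracy*, and they argue that performance degrades gracefully when more measurements are lost than planned. We ask how graceful the degradation can be.

Throughout, matrices are real, $1\le K\le N$, and $c,C$ denote positive absolute constants. We write $\Phi^\Gamma$ for the rows of $\Phi$ indexed by $\Gamma$, and set

$$M_0=K\log(eN/K)\le N .$$

#### 1.2.1 Compressive Sensing

**Definition 1.** An $M\times N$ matrix $\Phi$ has the restricted isometry property (RIP) of order $K$ with constant $\delta\in(0,1)$ if $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for every $K$-sparse $x$.

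A normalized Gaussian matrix with at least $C_\delta M_0$ rows has this property with high probability [3]. Given the surviving measurements $\Phi^\Gamma x$, basis pursuit returns

$$\hat x\in\operatorname{argmin}\{\|z\|_1:\ \Phi^\Gamma z=\Phi^\Gamma x\}. \tag{1}$$

The guarantee sought in [1, eq. (15)] is

$$\|x-\hat x\|_2\le C_0\,\frac{\|x-x_{\tilde K}\|_1}{\sqrt{\tilde K}}\qquad\text{for all }x\in\mathbb R^N, \tag{2}$$

where $x_{\tilde K}$ is a best $\tilde K$-term approximation. Such guarantees are governed by the null space [4]. For $1\le\tilde M\le\min\{M,N-1\}$ define

$$\kappa(\Phi,\tilde M)=\min_{|\Gamma|=\tilde M}\ \min_{0\ne h\in\ker\Phi^\Gamma}\frac{\|h\|_1^2}{\|h\|_2^2}\in[1,N].$$

If $\tilde K\le\kappa/16$, then (1) satisfies (2) with $C_0=1$ for every $\Gamma$ of size $\tilde M$. Indeed, $h=\hat x-x$ obeys $\|h\|_1\le2\sqrt{\tilde K}\|h\|_2+2\|x-x_{\tilde K}\|_1$, so $\sqrt\kappa\,\|h\|_2\le\|h\|_1\le4\|x-x_{\tilde K}\|_1$.

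The Garnaev–Gluskin theorem [5] gives, for every matrix,

$$\kappa(\Phi,\tilde M)\le C\Big(1+\frac{\tilde M}{\log(eN/\tilde M)}\Big). \tag{3}$$

This leaves room for the recoverable sparsity to fall roughly in proportion to the number of survivors.

#### 1.2.2 Democracy and Erasures

A matrix is $(\tilde M,K,\delta)$-democratic if $\Phi^\Gamma$ has the RIP of order $K$ with constant $\delta$ whenever $|\Gamma|\ge\tilde M$ [1, 2]. In particular, $\Phi$ itself has the RIP. For Gaussian matrices, [1, Sec. 5.2] obtains (2) with $\tilde K=(K-\tilde D)/2$ after $\tilde D<K$ unplanned losses. It gives no guarantee for larger losses.

Gaussian matrices are now known to tolerate the erasure of any fixed fraction of their rows [6, 7]. Fickus and Mixon [8] bound the conditioning of general frames after erasures. Abdalla, Freeman, Ramos and Taylor [9] bound the stability of declipping for all equal-norm frames. These two bounds concern noise amplification and do not restrict noiseless recovery.

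Cubic rates are known for random matrices in neighboring problems. They appear in upper bounds for binary embedding and declipping [10, 9], and in lower bounds for one-bit measurements by Dirksen, Mendelson and Stollenwerk [11] and by Chen, Mazumdar and Yuan [12]. The last two papers are the closest to our argument. They isolate the measurements that lie near a threshold and control them with a vector of small $\ell_1$ norm. We borrow this plan, but their implementations need random rows. For general RIP matrices we know of no earlier bound on $\kappa$ of smaller order than (3).

#### 1.2.3 Entropy and Coordinate Projections

Let $F$ be a class of real functions. A set $\sigma$ is *$r$-shattered* by $F$ if there is a function $h$ on $\sigma$ such that, for each $\sigma_+\subset\sigma$, some $f\in F$ satisfies $f\ge h+r$ on $\sigma_+$ and $f\le h$ on $\sigma\setminus\sigma_+$. Let $v(F,r)$ be the largest size of such a set. Let $D(F,r)$ be the logarithm of the largest size of an $r$-separated subset of $F$ in $L_2(\mu)$, maximized over finitely supported probability measures $\mu$.

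**Theorem A** (Rudelson and Vershynin [13, Theorem 1.3]). *If $v(F,4r)\le\frac12v(F,r)$ for all $r>0$, then $D(F,r)\le C\,v(F,cr)$ for all $r>0$.*

Related estimates in [13, 14] dispense with this regularity, but require boundedness in a norm stronger than $L_2$. Our classes are bounded only in $L_2$. We will use convexity to create the regularity.

## 2 SUMMARY OF THE RESULTS

Suppose that $\tilde M=pM_0$ measurements survive. We prove that for small $p\ge1/K$, no RIP matrix of order $K$, and hence no democratic matrix, guarantees (2) beyond sparsity of order $1+p^3K$. Adding rows does not help. For $K\le N^{1-\gamma}$ we determine the best possible value of $\kappa$ at every $\tilde M$, as shown in Table 1.

**TABLE 1.** Order of the supported sparsity, for fixed $\delta,\gamma$, with $K\le N^{1-\gamma}$, $M\ge C_\delta M_0$ and $\tilde M<N$.

| Survivors $\tilde M=pM_0$ | Gaussian rows fixed in advance | Worst rows of the best RIP matrix |
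|---|---|---|
| $p\ge1$ | $\tilde M/\log(eN/\tilde M)$ | $\tilde M/\log(eN/\tilde M)$ |
| $K^{-1/3}\le p\le1$ | $pK$ | $p^3K$ |
| $p\le K^{-1/3}$ | $1+pK$ | $1$ |

The exponent arises in two steps. A pigeonhole argument finds a sparse signal whose measurements on a block of rows are smaller than usual by a factor of order $p$. An interpolation theorem then reproduces $pM_0$ of those measurements with a vector of $\ell_1$ norm $O(p\sqrt{pK})$. The main difficulty is to carry out the second step for an arbitrary RIP matrix without losing powers of $\log(eN/K)$.

## 3 DETAILED DESCRIPTION OF THE RESULTS

The limit needs less than the RIP.

**Definition 2.** A nonzero $M\times N$ matrix $\Phi$ is *$(K,\lambda)$-bounded* if $\|\Phi x\|_2^2\le\lambda N^{-1}\|\Phi\|_F^2\|x\|_2^2$ for every $K$-sparse $x$.

Necessarily $\lambda\ge1$. The RIP implies this property with $\lambda=(1+\delta)/(1-\delta)$.

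### 3.1 The Cubic Limit

**Theorem 1.** *There are absolute constants $c_1\in(0,\frac12]$ and $C_1$ with the following property. Let $\Phi$ be $(K,\lambda)$-bounded, and let $\tilde M=pM_0$ be an integer with $1/K\le p\le c_1/\lambda$. For every even $k\in[2,N]$ there are a set $\Gamma$ of $\tilde M$ rows, a $k$-sparse unit vector $x$ and a vector $z$ such that*

$$\Phi^\Gamma z=\Phi^\Gamma x,\qquad \|x\|_1^2\ge k/2,\qquad \|z\|_1^2\le C_1\lambda^2p^3K .$$

**Corollary 1.** *Take $\Phi$ and $\tilde M$ as in Theorem 1, and let $2\le\tilde K\le N$.*

*(a) If (1) recovers every $\tilde K$-sparse vector from every set of $\tilde M$ rows, then $\tilde K\le3C_1\lambda^2p^3K$.*

*(b) If for every set of $\tilde M$ rows some decoder satisfies (2), then $\tilde K\le3(1+C_0)^2C_1\lambda^2p^3K$.*

*(c) $\kappa(\Phi,\tilde M)\le32+96C_1\lambda^2p^3K$.*

For example, when $K$ is large in terms of $\delta$, every RIP matrix has at least $c_\delta K^{2/3}\log(eN/K)$ rows from which basis pursuit fails to recover some 2-sparse signal.

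### 3.2 Interpolation via Row Selection

**Theorem 2.** *There are absolute constants $c_2\in(0,1]$ and $C_2$ with the following property. Let $A$ be a $(K,\lambda)$-bounded $M\times N$ matrix with $\|A\|_F^2=N$ and $K/\lambda\ge C_2$. For every $b\in\mathbb R^M$ there is a vector $z$ with*

$$\|z\|_1\le C_2\sqrt{K/\lambda}\,\|b\|_2$$

*such that $(Az)_i=b_i$ for at least $c_2M_0/\lambda$ indices $i$.*

Like the restricted invertibility theorem of Bourgain and Tzafriri [15], this selects rows from a deterministic matrix. It also has the logarithmic gain found in the $\ell_1$ quotient property of Gaussian matrices [16].

### 3.3 Matrices that Attain the Limit

The next bound has the rate suggested by [9, 10]. We include a short proof.

**Theorem 3.** *Let $\Phi$ be an $M\times N$ matrix with i.i.d. centered Gaussian entries, and let $1\le m\le\min\{M,N-1\}$. With probability at least $1-20^{-m}$,*

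$$\kappa(\Phi,m)\ge\frac{c\,m^3}{M^2\log(eNM/m^2)} .$$

**Theorem 4.** *Fix $\delta,\gamma\in(0,1)$. Let $K\le N^{1-\gamma}$, $M\ge C_\delta M_0$ and $1\le\tilde M\le\min\{M,N-1\}$. Then*

$$\sup_\Phi\kappa(\Phi,\tilde M)\asymp1+\frac{\tilde M}{\log(eN/\tilde M)}\min\Big\{1,\frac{\tilde M^2}{M_0^2}\Big\}, \tag{4}$$

*where $\Phi$ ranges over $M\times N$ matrices with the RIP of order $K$ and constant $\delta$. The implied constants depend only on $\delta$ and $\gamma$. One matrix attains the lower bound for all $\tilde M$ simultaneously, and the lower bound holds for every $K\le N$.*

## 4 PROOF OF VALIDITY

Write $B_q^n$ for the unit ball of $\ell_q^n$ and $P_\sigma$ for restriction to the coordinates in $\sigma$. Let $\mathcal N(T,\eta)$ be the smallest size of a Euclidean $\eta$-net of $T$ contained in $T$.

### 4.1 Proof that Convex Sets of Large Entropy Project onto Boxes

We first restate Theorem A in terms of a majorant.

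**Lemma 1.** *Let $F\subset\mathbb R^M$ and $V,r_0>0$. If $v(F,r)\le V/r$ for all $r\ge r_0$, then $D(F,Cr_0)\le CV/r_0$.*

*Proof.* Put $V'=\max\{V,Mr_0\}$. Define $g(r)=\lfloor V/r\rfloor$ for $r>r_0$ and $g(r)=\lfloor V'/r\rfloor$ for $r\le r_0$. Then $v(F,r)\le g(r)$ and $g(4r)\le g(r)/4$ for all $r>0$.

The box $G=\prod_{k\ge1}[0,\ell_k]$ with $\ell_k=\max\{V/k,\min\{r_0,V'/k\}\}$ has $v(G,r)=g(r)$. On the disjoint union of the two domains, the class $F\times G$ therefore satisfies $g(r)\le v(F\times G,r)\le2g(r)$. Theorem A applies to it and gives $D(F,2r_0/c)\le2Cg(2r_0)\le CV/r_0$. ∎

The next proof uses a change of density, a familiar device in Banach space theory. It applies the Sauer–Shelah lemma in the manner of Elton [17].

**Lemma 2.** *Let $T\subset B_2^M$ be nonempty, compact, convex and symmetric. Let $w\in(0,\infty)^M$ have norm $t=\|w\|_2\le1$, and let $n$ be the largest size of a set $\sigma$ with $P_\sigma T\supset\prod_{i\in\sigma}[-w_i,w_i]$. Then*

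$$\log\mathcal N(T,C_3t)\le C_3n/t$$

*for an absolute constant $C_3\ge1$.*

*Proof.* If $n=0$, then $T\subset tB_2^M$ and we are done. Assume $n\ge1$.

Put $\mu_0(i)=w_i^2/t^2$. For a probability vector $\mu\ge\mu_0/2$, let

$$F_\mu=\big\{(y_i/\sqrt{\mu(i)})_{i\le M}:y\in T\big\}.$$

This is an isometric copy of $T$ in the unit ball of $L_2(\mu)$. For nonempty $\sigma$, let $\omega(\sigma,\mu)$ be the largest $a\ge0$ with $P_\sigma F_\mu\supset[-a,a]^\sigma$. It is continuous in $\mu$ and does not decrease when $\sigma$ shrinks. Since $2t\sqrt{\mu(i)}\ge w_i$,

$$\omega(\sigma,\mu)<2t\quad\text{whenever }|\sigma|>n. \tag{5}$$

We will also use the following criterion.

(∗) If for each $\epsilon\in\{\pm1\}^\sigma$ some $f\in F_\mu$ has $\epsilon(i)f(i)\ge a$ on $\sigma$, then $\omega(\sigma,\mu)\ge a$.

It holds because the support function of $P_\sigma F_\mu$ then dominates $a\|\cdot\|_1$.

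*Step 1: choice of density.* Let $j_*=\lceil\log_2n\rceil$ and $d_j=\lceil n2^{-j}\rceil$ for $0\le j\le j_*$. Consider tuples $\pi=(\pi_j)$, where $\pi_j$ is a probability distribution on the $d_j$-subsets of $\{1,\dots,M\}$. Define probability vectors

$$\nu_j(i)=\frac{\pi_j\{\sigma:i\in\sigma\}}{d_j},\qquad \mu(\pi)=\Big(\frac12+2^{-j_*-2}\Big)\mu_0+\sum_{j=0}^{j_*}2^{-j-2}\nu_j .$$

Assign to $\pi$ the set of all tuples $\pi'$ in which each $\pi_j'$ is supported on the $d_j$-sets maximizing $\omega(\cdot,\mu(\pi))$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\pi$.

Write $\mu=\mu(\pi)$, $F=F_\mu$ and $\omega_j=\max_{|\sigma|=d_j}\omega(\sigma,\mu)$. Every set in the support of $\pi_j$ attains $\omega_j$. Since $\nu_j\le2^{j+2}\mu$,

$$\sum_i\nu_j(i)f(i)^2\le2^{j+2}\qquad(f\in F). \tag{6}$$

*Step 2: $\omega_j<2^{j+8}$ for every $j$.* Suppose that $a=\omega_j\ge2^{j+8}$. Put $q=2^{j+4}$ and $R=qd_j\ge16n$.

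For each $\sigma$ in the support of $\pi_j$ and each $\epsilon\in\{\pm1\}^\sigma$, choose $f_{\sigma,\epsilon}\in F$ equal to $a\epsilon$ on $\sigma$. By symmetry we may arrange that $f_{\sigma,-\epsilon}=-f_{\sigma,\epsilon}$. Draw $q$ independent pairs $(\sigma_l,\epsilon_l)$, with $\sigma_l\sim\pi_j$ and uniform signs $\epsilon_l$. The functions $f_l=f_{\sigma_l,\epsilon_l}$ are independent and centered, and their average $f$ lies in $F$.

There are $R$ pairs $(l,i)$ with $i\in\sigma_l$, and for each of them

$$qf(i)=a\epsilon_l(i)+\sum_{l'\ne l}f_{l'}(i).$$

Call the pair *bad* if $\epsilon_l(i)\,qf(i)<a/2$. By independence, Chebyshev's inequality and (6), the expected number of bad pairs is at most

$$\frac4{a^2}\,qd_j(q-1)\,\mathbb E\sum_i\nu_j(i)f_1(i)^2\le\frac{4Rq\,2^{j+2}}{a^2}\le\frac R{256}.$$

Hence we can fix $\sigma_1,\dots,\sigma_q$ so that at least half of the $2^R$ sign vectors produce at most $R/128$ bad pairs.

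There are at most $2^{0.07R}$ sets of at most $R/128$ pairs. So one such set $Z$ is the bad set of at least $2^{0.93R-1}$ sign vectors. These have at least $2^{0.93R-1-R/128}\ge2^{0.85R}$ distinct restrictions to the complement of $Z$. Since $\sum_{k\le R/4}\binom Rk\le2^{0.82R}$, the Sauer–Shelah lemma gives more than $R/4$ pairs outside $Z$ on which these vectors realize every sign pattern.

No two of these pairs share a coordinate $i$, since $f(i)$ cannot have both signs. Their coordinates thus form a set $\sigma$ with $|\sigma|>n$. By (∗), $\omega(\sigma,\mu)\ge a/(2q)\ge8$, which contradicts (5).

*Step 3: entropy.* We claim that $v(F,r)\le2^{10}n/r$ for $r\ge4t$. Let $\sigma$ be nonempty and $r$-shattered. Taking half-differences of the functions for complementary patterns and using (∗) gives $\omega(\sigma,\mu)\ge r/2$.

If $r\le2^{10}$, then (5) gives $|\sigma|\le n$, which suffices. Otherwise choose $j$ with $2^{j+9}\le r<2^{j+10}$. Because $d_{j_*}=1$, Step 2 excludes $j\ge j_*$. For $j<j_*$ it gives $|\sigma|\le d_j-1<n2^{-j}<2^{10}n/r$.

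This proves the claim. Lemma 1 with $V=2^{10}n$ and $r_0=4t$ completes the proof, since a maximal separated set is a net. ∎

### 4.2 Proof that Bounded Matrices Interpolate

**Lemma 3.** *There is an absolute constant $\alpha\in(0,1)$ with the following property. Let $A$ be $(K,\lambda)$-bounded with $\|A\|_F^2=N$, and suppose that $s=\lfloor\alpha K/\lambda\rfloor\ge1$. Then $T=A(\sqrt s\,B_1^N)\cap B_2^M$ satisfies*

$$\mathcal N(T,1/64)>(eN/K)^{s/50}.$$

*Proof.* Put $\beta=1/50$, and choose $\alpha\le2^{-13}$ with $2(2^{13}e\alpha)^\beta\le1/4$. Let $a_j$ be the columns of $A$. Boundedness gives

$$\sum_{j\in S}\langle a_j,y\rangle^2\le\lambda\qquad(|S|\le K,\ \|y\|_2\le1). \tag{7}$$

Let $J=\{j:\|a_j\|_2^2\ge1/2\}$, so that $\sum_{j\in J}\|a_j\|_2^2\ge N/2$. Draw $j\in J$ with probability proportional to $\|a_j\|_2^2$, and set $\xi=a_j/\|a_j\|_2$. With $\tau=1/(64\sqrt s)$, every $y\in B_2^M$ satisfies

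$$\mathbb E\langle\xi,y\rangle^2\le\frac{2\lambda}K,\qquad \mathbb P\{|\langle\xi,y\rangle|>\tau\}\le\frac{2\lambda}{N\tau^2}\le2^{13}\alpha\frac KN. \tag{8}$$

The first bound follows by averaging (7) over all $K$-sets. For the second, each $j\in J$ with $|\langle a_j,y\rangle|>\tau\|a_j\|_2$ has $\langle a_j,y\rangle^2>\tau^2/2\ge\lambda/K$. By (7) there are fewer than $K$ such indices. By (7) again, their squared column norms sum to at most $\lambda/\tau^2$.

Suppose that $T$ has a $1/64$-net $Y\subset T$ with $|Y|\le(eN/K)^{\beta s}$. Let $\Xi$ have $s$ independent columns distributed as $\xi$, and put $H=\Xi^T\Xi$. By (8), $\mathbb E\|H-I\|_F^2\le2\alpha s$. Thus $\|H-I\|_F^2\le s/8$ with probability at least $1/2$. For fixed $y\in Y$, the probability that more than $\beta s$ entries of $\Xi^Ty$ exceed $\tau$ in magnitude is at most

$$2^s(2^{13}\alpha K/N)^{\beta s}\le\tfrac14(eN/K)^{-\beta s}.$$

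We can therefore fix $\Xi$ so that $\|H-I\|_F^2\le s/8$ and, for every $y\in Y$, the vector $\Xi^Ty$ is within $\tau\sqrt s=1/64$ of a vector with at most $\beta s$ nonzero entries.

Let $E$ be the span of the eigenvectors of $H$ with eigenvalues in $[1/2,3/2]$, and let $P$ be the orthogonal projector onto $E$. Then $\dim E\ge s/2$ and $\|P\Xi^T\|\le2$.

Any $u\in E$ with $\|u\|_2\le1/4$ equals $Hg$ for some $g\in E$ with $\|g\|_2\le1/2$. The point $\Xi g$ lies in $T$: its norm is at most $1$, and it equals $Az$ with $\|z\|_1\le\sqrt2\|g\|_1\le\sqrt s$. Approximating it by a point of $Y$ shows that $u=P\Xi^T(\Xi g)$ is within $3/64$ of a subspace $P\mathbb R^U$ with $|U|\le\beta s$.

There are at most $(e/\beta)^{\beta s}$ such subspaces. In each, the ball of radius $1/4$ has a $1/16$-net of size at most $9^{\beta s}$. Hence the ball of radius $1/4$ in $E$ is covered by at most $(9e/\beta)^{\beta s}<2^{s/2}$ balls of radius $1/8$. Comparing volumes gives a contradiction. ∎

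*Proof of Theorem 2.* Put $t=1/(64C_3)$ and $C_2=\max\{1/\alpha,2/t\}$. Take $s$ and $T$ from Lemma 3, so that $s\ge\alpha K/(2\lambda)$.

First let $b\ne0$, and rescale so that $\|b\|_2=t/2$. Choose positive $w_i\ge|b_i|$ with $\|w\|_2=t$. Lemmas 2 and 3 give a set $\sigma$ with $P_\sigma b\in P_\sigma T$ and

$$|\sigma|\ge\frac t{C_3}\cdot\frac s{50}\log(eN/K)\ge c_2M_0/\lambda .$$

Thus $Az$ agrees with $b$ on $\sigma$ for some $z$ with $\|z\|_1\le\sqrt s\le C_2\sqrt{K/\lambda}\,\|b\|_2$.

This also shows that $M\ge c_2M_0/\lambda$, so $z=0$ works when $b=0$. ∎

### 4.3 Proof that Degradation Is at Best Cubic

*Proof of Theorem 1.* Normalize so that $\|\Phi\|_F^2=N$. Set

$$c_1=\tfrac12\min\{c_2,1/C_2\},\qquad L=\lfloor c_1/(\lambda p)\rfloor .$$

Then $L\ge1$ and $L\ge c_1/(2\lambda p)$.

Draw two disjoint sets of $k/2$ coordinates uniformly at random. Let $u,u'$ be supported on these sets, with entries $\pm\sqrt{2/k}$ and independent uniform signs. Since $\mathbb E\|\Phi u\|_2^2=\mathbb E\|\Phi u'\|_2^2=1$, we can fix them so that $\|\Phi u\|_2^2+\|\Phi u'\|_2^2\le2$. Write

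$$\big((\Phi u)_i,(\Phi u')_i\big)=\rho_i(\cos\theta_i,\sin\theta_i),\qquad\rho_i\in\mathbb R,\quad\theta_i\in[0,\pi).$$

Divide $[0,\pi)$ into $L$ equal intervals, and group the rows into sets $I_1,\dots,I_L$ according to their angles. Put

$$\alpha_l=\sum_{i\in I_l}\rho_i^2,\qquad\beta_l=\|\Phi^{I_l}\|_F^2/N .$$

Since $\sum_l\alpha_l\le2$ and $\sum_l\beta_l=1$, some $l$ satisfies

$$\beta_l\ge\frac1{2L}+\frac{\alpha_l}4. \tag{9}$$

Let $\theta$ be the midpoint of that interval, and set $x=-u\sin\theta+u'\cos\theta$. This is a $k$-sparse unit vector with $\|x\|_1\ge\sqrt{k/2}$, and $(\Phi x)_i=\rho_i\sin(\theta_i-\theta)$.

Let $A=\Phi^{I_l}/\sqrt{\beta_l}$, so that $\|A\|_F^2=N$. By (9), $A$ is $(K,2L\lambda)$-bounded and

$$\|Ax\|_2^2\le\Big(\frac\pi{2L}\Big)^2\frac{\alpha_l}{\beta_l}\le\frac{\pi^2}{L^2}.$$

Moreover $K/(2L\lambda)\ge Kp/(2c_1)\ge C_2$. Theorem 2 with $b=Ax$ gives a vector $z$ such that $Az$ and $Ax$ agree on at least $c_2M_0/(2L\lambda)\ge pM_0$ rows, and

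$$\|z\|_1^2\le C_2^2\,\frac K{2L\lambda}\cdot\frac{\pi^2}{L^2}\le C_1\lambda^2p^3K .$$

Take for $\Gamma$ any $\tilde M$ of these rows. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $k=2\lfloor\tilde K/2\rfloor\ge2\tilde K/3$.

For (a), recovery of $x$ requires $\|x\|_1\le\|z\|_1$. Hence $\tilde K\le3\|z\|_1^2$.

For (b), the guarantee (2) forces the decoder to return $x$ on the data $\Phi^\Gamma x=\Phi^\Gamma z$. Applying (2) to $z$ gives $\sqrt k\,\|x-z\|_2\le C_0\|z\|_1$. Restricting to the support of $x$, we obtain

$$\sqrt{k/2}\le\|x\|_1\le\|z\|_1+\sqrt k\,\|x-z\|_2\le(1+C_0)\|z\|_1 .$$

For (c), assume $\kappa\ge32$. By Section 1.2.1, part (a) applies with $\tilde K=\lfloor\kappa/16\rfloor\ge\kappa/32$. ∎

### 4.4 Proof that the Limit Is Attained

*Proof of Theorem 3.* Take the entries to have variance one. Put

$$\ell=\log(eNM/m^2),\qquad\varepsilon=10^{-4}m/M,\qquad s=\lfloor c'm/\ell\rfloor,$$

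where $c'$ is a small absolute constant. If $s=0$, the claim follows from $\kappa\ge1$.

Otherwise, let $Y$ be a union of $\varepsilon$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. For small enough $c'$ we can ensure that

$$\log|Y|\le s\log\frac{3eN}{s\varepsilon}\le\frac{c'm}\ell\Big(\ell+\log\frac{3\cdot10^4\,\ell}{c'}\Big)\le m .$$

For independent standard Gaussian vectors $g,g'\in\mathbb R^m$ and $\theta>0$,

$$\mathbb P\{\|g\|_2\le\theta\|g'\|_2\}\le\mathbb E\exp\Big(\frac{\|g'\|_2^2}4-\frac{\|g\|_2^2}{4\theta^2}\Big)\le(2\theta)^m .$$

Fix $\Gamma$ of size $m$ and $u,u'\in Y$, and put $g=\Phi^\Gamma u$. Decomposing $u'$ along $u$ and $u^\perp$ gives $\|\Phi^\Gamma u'\|_2\le\|g\|_2+\|g'\|_2$, with $g'$ standard Gaussian and independent of $g$. So the event $\|\Phi^\Gamma u\|_2\le4\varepsilon\|\Phi^\Gamma u'\|_2$ implies $\|g\|_2\le8\varepsilon\|g'\|_2$. The probability that it occurs for some $\Gamma,u,u'$ is at most

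$$(eM/m)^m\,e^{2m}\,(16\varepsilon)^m\le20^{-m}.$$

Assume that it never occurs, and fix $\Gamma$. Let $Q>0$ be the maximum of $\|\Phi^\Gamma u\|_2$ over $s$-sparse unit vectors. The maximum over $Y$ is at least $Q/2$, so the minimum over $Y$ exceeds $2\varepsilon Q$. The minimum over all $s$-sparse unit vectors is then at least $\varepsilon Q$.

Split $h\in\ker\Phi^\Gamma$ into blocks $h_0,h_1,\dots$ of $s$ entries in decreasing order of magnitude. Then

$$\varepsilon\|h_0\|_2\le\sum_{j\ge1}\|h_j\|_2\le\|h\|_1/\sqrt s .$$

Hence $\|h\|_1^2\ge\frac14\varepsilon^2s\|h\|_2^2$, which is the stated bound. ∎

*Proof of Theorem 4.* For the upper bound, put $p=\tilde M/M_0$ and $\lambda=(1+\delta)/(1-\delta)$. There are three cases.

- If $p>c_1/\lambda$, then (3) suffices.
- If $p<1/K$, then $\tilde M<\log(eN)$, and (3) gives $\kappa\le C$.
- Otherwise use Corollary 1(c), together with $p^3K=p^2\tilde M/\log(eN/K)$ and $\log(eN/K)\ge\gamma\log(eN/\tilde M)$.

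For the lower bound, let $M_1=\lceil C_\delta M_0\rceil$. By [3], Theorem 3 and a union bound over $m$, there is an $M_1\times N$ matrix $\Phi_1$ that has the RIP of order $K$ with constant $\delta/2$ and satisfies

$$\kappa(\Phi_1,m)\ge\frac{c_\delta\,m^3}{M_0^2\log(eN/m)}\qquad(m\le\min\{M_1,N-1\}). \tag{10}$$

Here we used $M_0\le N$ to simplify the logarithm.

It remains to supply $M-M_1$ further rows. Apply Theorem 3 to the first $m$ rows of a square Gaussian matrix, for each $m<N$. This gives a basis $g_1,\dots,g_N$ such that, for every $m<N$, all $h\perp g_1,\dots,g_m$ satisfy $\|h\|_1^2\ge cm\|h\|_2^2/\log(eN/m)$.

As in a Reed–Solomon code, let $\Psi$ have rows $\psi(\eta),\psi(2\eta),\dots,\psi((M-M_1)\eta)$, where $\psi(r)=\sum_jr^{j-1}g_j$. Any $m$ of these rows have the same span as their successive divided differences, which tend to $g_1,\dots,g_m$ as $\eta\to0$. The corresponding null spaces therefore converge. There are finitely many row sets, so for small $\eta>0$,

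$$\kappa(\Psi,m)\ge\frac{cm}{2\log(eN/m)}\qquad(m\le\min\{M-M_1,N-1\}). \tag{11}$$

Stack $\Phi_1$ on a nonzero multiple of $\Psi$, small enough that the result has RIP constant $\delta$. Any $\tilde M$ rows include $\lceil\tilde M/2\rceil$ rows from one of the two blocks. Now (10), (11) and $\kappa\ge1$ give the lower bound in (4). ∎

## 5 SCOPE OF THE CLAIMS

1. Theorem 1 holds for every real $(K,\lambda)$-bounded matrix when $1/K\le p\le c_1/\lambda$. Some such hypothesis is needed, since the matrices in (11) attain (3) at every $m$.

2. For fixed $\delta$, the bound is sharp up to constants when $K\le N^{1-\gamma}$. For larger $K$, Corollary 1(c) and (10) differ by a factor $O(\log(1/p))$. We have not closed this gap.

3. The constructions concern noiseless measurements. No robustness to noise is claimed for the appended rows $\Psi$.

4. The limit applies to basis pursuit and to decoders satisfying (2). It does not apply to unrestricted decoding of exactly sparse signals, for which $2\tilde K$ generic rows suffice.

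5. The erased rows are chosen adversarially, as in the definition of democracy. We do not claim that a saturating quantizer selects the same rows.

## REFERENCES CITED

[1] R. Baraniuk, J. Laska, P. Boufounos, and M. Davenport, "Method and apparatus for signal reconstruction from saturated measurements," U.S. Patent 8,456,345, 2013.

[2] M. Davenport, J. Laska, P. Boufounos, and R. Baraniuk, "A simple proof that random matrices are democratic," arXiv:0911.0736, 2009.

[3] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[4] B. Kashin and V. Temlyakov, "A remark on compressed sensing," *Math. Notes*, vol. 82, 2007.

[5] A. Garnaev and E. Gluskin, "The widths of a Euclidean ball," *Dokl. Akad. Nauk SSSR*, vol. 277, 1984.

[6] Y. Wang, "Random matrices and erasure robust frames," arXiv:1403.5969, 2014.

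[7] B. Han and Z. Xu, "Robustness properties of dimensionality reduction with Gaussian random matrices," *Sci. China Math.*, vol. 60, 2017.

[8] M. Fickus and D. Mixon, "Numerically erasure-robust frames," arXiv:1202.4525, 2012.

[9] P. Abdalla, D. Freeman, J. Ramos, and M. Taylor, "On sharp stable recovery from clipped and folded measurements," arXiv:2506.20054, 2025.

[10] S. Oymak and B. Recht, "Near-optimal bounds for binary embeddings of arbitrary sets," arXiv:1512.04433, 2015.

[11] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Sharp estimates on random hyperplane tessellations," *SIAM J. Math. Data Sci.*, vol. 4, 2022.

[12] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750, 2026.

[13] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. of Math.*, vol. 164, 2006; arXiv:math/0404192.

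[14] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, 2003.

[15] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, vol. 57, 1987.

[16] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.

[17] J. Elton, "Sign-embeddings of $\ell_1^n$," *Trans. Amer. Math. Soc.*, vol. 279, 1983.
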